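\documentclass[reqno]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\faces}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\IR}{\mathbb R}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\Qz}{\boldsymbol Q^0}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[HHO methods without stabilization]{Hybrid high-order methods without stabilization: bisection versus red refinement}
\author{Claude}
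\date{Autonomous unpublished manuscript}
\subjclass[2020]{65N12, 65N30, 65N50, 65N55}

\begin{abstract}
We ask whether the stabilization of the hybrid high-order (HHO) method for the Poisson problem can be dropped on simplicial meshes without enlarging the gradient reconstruction. For face degree $p\ge1$, every element matrix then has spurious zero-energy modes, and the answer depends on the refinement rule. In two dimensions, for almost every initial triangulation and every $p$, the assembled matrix is uniformly coercive on all conforming refinements by newest vertex bisection. The conditions on the initial mesh are explicit, and the constants depend on that mesh and on $p$. The flux then converges with the optimal order $p+1$ for smooth solutions. Under red refinement, uniform coercivity fails for every initial triangulation and every $p\ge1$, and at least one order is lost for some smooth solution unless all initial angles are multiples of $\pi/p$. In three dimensions, it fails on Kuhn meshes for every $p\ge1$ and on any periodic mesh for large $p$.
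\\[1ex] \noindent\textsc{Keywords.} Hybrid high-order methods, stabilization-free methods, hourglass modes, newest vertex bisection, homogeneous multigrid.
\end{abstract}

\maketitle

\section{Introduction}

This work concerns hybrid discretizations of the Poisson problem on simplicial meshes. We study when the consistency term of the hybrid high-order (HHO) method \cite{DEL,DD} is coercive by itself.

The question comes from the homogeneous multigrid theory of Di Pietro, Dong, Kanschat, Matalon, and Rupp \cite{DDKMR}. They write the condensed bilinear form of a hybrid method as the $L^2$-product of two discrete fluxes plus a stabilizing term. The earlier theory of Lu, Rupp, and Kanschat \cite{LRK} assumes that the flux alone controls the mismatch between cell and face unknowns. To include HHO, this assumption is weakened in \cite{DDKMR} to control by the whole energy, stabilization included. Both theories are set on simplices, where the hybridized Raviart--Thomas and Brezzi--Douglas--Marini (BDM-H) methods have no stabilization at all. Does HHO need one there?

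On a single element, it does. With face degree $p$, the condensed consistency matrix of a triangle has order $3(p+1)$ and rank $2(p+1)$. Besides the constants, it has $p$ zero-energy modes, called \emph{hourglass modes} in mechanics \cite{FB}. The stabilization-free methods known to us remove these modes element by element, by reconstructing in a larger space. This has been done for HHO \cite{AEP,BCCM} and for virtual elements \cite{BBM,CHW,XZ,ZZZM}. For eigenvalue problems, it is known that the stabilization of the \emph{mass} matrix can be omitted at low order \cite{BGG}. The recent polytopal extension \cite{BM} of \cite{DDKMR} concerns stabilized methods.

In this paper, we keep the standard reconstruction space $\nabla\PP_{p+1}$ and ask whether the hourglass modes survive assembly. In two dimensions, the problem splits into $p$ scalar problems, one for each Legendre degree. In each of them, a mode that is carried once around a vertex is multiplied by an explicit product of sines. Stability follows if this factor differs from one at enough vertices. Red refinement creates vertices at which it equals one, and we prove that the method is unstable there. Newest vertex bisection does the opposite. For almost every initial mesh, the method is uniformly stable on all its refinements, adaptive ones included. To our knowledge, this is the first stability result for $p\ge1$ with neither stabilization nor enrichment.

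The closest earlier work is that of Sorokina and Zhang on continuous piecewise harmonic polynomials \cite{SZ1,SZ2}. These are the stream functions of our divergence-free discrete fluxes. In \cite{SZ2}, they prove optimal approximation on Hsieh--Clough--Tocher splits, under degree-dependent restrictions on the triangles. We obtain optimal approximation without any split on all meshes where our method is stable. The role of vertex stars is modeled on the singular vertices of Scott and Vogelius \cite{SV} and on macroelement arguments \cite{Stenberg}. The loss of one order resembles that of $C^1$ cubics on three-direction meshes \cite{dBH}.

The positive results are two-dimensional, and they exclude some symmetric initial meshes. We do not track the dependence of the constants on $p$. In three dimensions, we prove only negative results.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:method} describes the method and lists the assumptions on the meshes, and Section~\ref{sec:results} states the results. The stability analysis is carried out in Section~\ref{sec:stability}, and its assumptions are verified for bisection in Section~\ref{sec:bisection}. Section~\ref{sec:modes} contains the negative results. Section~\ref{sec:convergence} treats error estimates and multigrid, and Section~\ref{sec:example} gives an example.

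\section{Problem formulation and notation}\label{sec:notation}

Let $\Omega\subset\IR^d$ be a connected polytopal Lipschitz domain, with $d=2$ unless stated otherwise. Given $f\in L^2(\Omega)$, we seek $u\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:poisson}
-\Delta u=f\quad\text{in }\Omega ,
\end{equation}
and we set $\bq=-\nabla u$. The $L^2$-product and norm on a set $X$ are $(\cdot,\cdot)_X$ and $\|\cdot\|_X$, and $\|\cdot\|_s$ is the norm of $H^s(\Omega)$.

Meshes $\mesh$ are conforming and simplicial, and all families of meshes are shape regular. We write $\faces$ for the faces of $\mesh$, $\faces_T$ for those of $T\in\mesh$, and $\bnu$ for the outward unit normal on $\partial T$. Diameters are $h_T$ and $h_F$, and $h_\ell$ is the mesh size of $\mesh_\ell$. The symbol $\lesssim$ hides a constant that may depend on $p$ and on the family, but not on the particular mesh, and $\simeq$ means $\lesssim$ in both directions. We identify $\IR^2$ with $\mathbb C$.

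\section{The HHO method without stabilization}\label{sec:method}

Fix $p\ge1$. The skeletal space $M$ consists of the functions that lie in $\PP_p(F)$ on each face and vanish on $\partial\Omega$. Let $\bW_T=\nabla\PP_{p+1}(T)$. For $v\in L^2(T)$ and $\mu\in M$, the HHO flux $\bq_T(v,\mu)\in\bW_T$ is defined by
\begin{equation}\label{eq:flux}
(\bq_T(v,\mu),\br)_T=(v,\Div\br)_T-(\mu,\br\cdot\bnu)_{\partial T}\qquad\forall\br\in\bW_T .
\end{equation}
Since $\Div\bW_T=\PP_{p-1}(T)$, it depends on $v$ only through the $L^2$-projection $\pi^{p-1}v$. We therefore use cell unknowns of degree $p-1$. The method reads: find $(u_h,m)\in\PP_{p-1}(\mesh)\times M$ such that
\begin{equation}\label{eq:method}
\sum_{T\in\mesh}(\bq_T(u_h,m),\bq_T(v,\mu))_T=(f,v)_\Omega\qquad\forall(v,\mu)\in\PP_{p-1}(\mesh)\times M .
\end{equation}
Testing with $\mu=0$ and with $v=0$ shows that the flux $\bq_h|_T=\bq_T(u_h,m)$ satisfies
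\begin{equation}\label{eq:conservation}
\bq_h\in H(\operatorname{div};\Omega),\qquad\Div\bq_h=\pi^{p-1}f .
\end{equation}

\begin{remark}[Related methods]
The matrix of \eqref{eq:method} is the consistency matrix of the nonconforming virtual element method of degree $p+1$ \cite{ALM,CDE}. The method is also BDM-H with the flux space $\PP_p(T)^d$ replaced by its subspace of gradients.
\end{remark}

\subsection{Local solvers}

Let $\bH_T\subset\bW_T$ be the gradients of the harmonic polynomials of degree at most $p+1$. The $L^2$-projections onto the corresponding broken spaces are $\Pi_{\bW}$ and $\Pi_{\bH}$. Define $\Qz\mu|_T\in\bH_T$ by
\begin{equation}\label{eq:Q0}
(\Qz\mu,\br)_T=-(\mu,\br\cdot\bnu)_{\partial T}\qquad\forall\br\in\bH_T .
\end{equation}
The map $v\mapsto\bq_T(v,0)$ is the adjoint of the divergence. It is thus a bijection from $\PP_{p-1}(T)$ onto the orthogonal complement of $\bH_T$ in $\bW_T$. By scaling and shape regularity,
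\begin{equation}\label{eq:cell}
\|v\|_T\lesssim h_T\|\bq_T(v,0)\|_T\qquad\forall v\in\PP_{p-1}(T).
\end{equation}
Hence there is a unique $U^0\mu\in\PP_{p-1}(\mesh)$ with $\bq_T(U^0\mu,\mu)=\Qz\mu|_T$ for all $T$, and $\Qz\mu$ is the smallest flux over all choices of the cell unknown. Static condensation turns \eqref{eq:method} into
\begin{equation}\label{eq:condensed}
a^0(m,\mu):=(\Qz m,\Qz\mu)_\Omega=(f,U^0\mu)_\Omega\qquad\forall\mu\in M .
\end{equation}

We equip $M$ with the discrete $H^1$-norm
\[
|\mu|_{1,\mesh}^2=\sum_{T\in\mesh}|\mu|_{1,T}^2,\qquad|\mu|_{1,T}^2=h_T^{-1}\min_{c\in\IR}\|\mu-c\|_{\partial T}^2 .
\]
Since $\bq_T(c,c)=0$ for constants $c$, the discrete trace inequality and \eqref{eq:cell} give
\begin{equation}\label{eq:local}
\|\Qz\mu\|_T+h_T^{-1}\|U^0\mu-c\|_T\lesssim h_T^{-1/2}\|\mu-c\|_{\partial T}\qquad\forall c\in\IR .
\end{equation}
In particular, $\|\Qz\mu\|_\Omega\lesssim|\mu|_{1,\mesh}$. We call a family of meshes \emph{$p$-stable} if
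\[
\kappa_p(\mesh):=\inf_{\mu\in M\setminus\{0\}}\frac{\|\Qz\mu\|_\Omega}{|\mu|_{1,\mesh}}
\]
has a positive lower bound on the family.

\begin{remark}[The stabilized method]
Let $a^\beta$ be the condensed form of the standard HHO method with its stabilization multiplied by $\beta\in(0,1]$. Then $a^1(\mu,\mu)\simeq|\mu|_{1,\mesh}^2$, see \cite[Sec.~6]{DDKMR}. Moreover, $a^\beta(\mu,\mu)$ decreases to $a^0(\mu,\mu)$ as $\beta\to0$, because condensation minimizes over the cell unknown. So $p$-stability means that all these forms are equivalent, uniformly in the mesh and in $\beta$.
\end{remark}

\subsection{Assumptions on general meshes}

Let $v$ be an interior vertex. The faces ending at $v$ are its \emph{spokes}. We number them cyclically and counterclockwise, and denote their outward directions by $e^{i\varphi_j}$. The third side of the triangle $T_j$ between spokes $j$ and $j+1$ is its \emph{rim}, and is parallel to $e^{i\psi_j}$. For an integer $k\ge2$, the \emph{holonomy} of $v$ is
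\begin{equation}\label{eq:holonomy}
g_k(v)=\prod_j\frac{\sin k(\psi_j-\varphi_j)}{\sin k(\psi_j-\varphi_{j+1})} .
\end{equation}
Up to signs and multiples of $\pi$, the differences in \eqref{eq:holonomy} are angles of $T_j$. A \emph{chain} is a sequence of triangles in which consecutive members share a face. Given $\delta>0$ and $N\in\mathbb N$, we consider two conditions.
\begin{itemize}
\item[(MA1)] Nonresonance: $|\sin k\vartheta|\ge\delta$ for every angle $\vartheta$ of every triangle.
\item[(MA2)] Anchoring: every triangle is joined by a chain of length at most $N$ to a triangle that has a boundary face, or an interior vertex $v$ with $|g_k(v)-1|\ge\delta$.
\end{itemize}

\subsection{Assumptions on the initial mesh for bisection}

In newest vertex bisection \cite{Mitchell}, a triangle $K=(A,B;C)$, listed counterclockwise, has the refinement edge $AB$ and the newest vertex $C$. With $D$ the midpoint of $AB$, its children are $(C,A;D)$ and $(B,C;D)$. The refinement edges of the initial mesh $\mesh_0$ may be chosen arbitrarily. The \emph{uniform bisection hierarchy} consists of the conforming meshes $\mesh_\ell$ formed by all descendants of generation $2\ell$.

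The lines $AB$, $AC$, $DC$, $BC$ follow each other counterclockwise, separated by
\[
\theta_0=\angle BAC,\qquad\theta_1=\angle ACD,\qquad\theta_2=\angle DCB,\qquad\theta_3=\angle CBA .
\]
These angles sum to $\pi$. With indices modulo $4$, we set
\begin{equation}\label{eq:lambda}
\sigma_i=\sin k\theta_i,\qquad\rho_i=\sin k(\theta_i+\theta_{i+1}),\qquad\lambda_k(K)=\frac{\sigma_0\sigma_2}{\rho_0\rho_1} .
\end{equation}
For a face $F$ of $K$, let $\lambda_k(K,F)=\lambda_k(K)$ if $F$ is the refinement edge, and $\lambda_k(K,F)=1-\lambda_k(K)$ otherwise. The conditions on $\mesh_0$ are:
\begin{itemize}
\item[(BA1)] $\sigma_i\ne0$ and $\rho_i\ne0$ for all $i$ and all $K\in\mesh_0$.
\item[(BA2)] $\lambda_k(K)\ne\frac12$ for all $K\in\mesh_0$.
\item[(BA3)] $\lambda_k(K,F)+\lambda_k(K',F)\ne1$ for every interior face $F=K\cap K'$ of $\mesh_0$.
\end{itemize}

\section{Main results}\label{sec:results}

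\subsection{Stability and instability}

\begin{theorem}[General meshes]\label{th:general}
If \textup{(MA1)} and \textup{(MA2)} hold for $k=2,\dots,p+1$, then $\kappa_p(\mesh)\ge c$, where $c>0$ depends only on $p$, $\delta$, and $N$.
\end{theorem}

\begin{theorem}[Bisection]\label{th:bisection}\
\begin{enumerate}
\item[(i)] If \textup{(BA1)--(BA3)} hold for $k=2,\dots,p+1$, then the family of all conforming newest vertex bisection refinements of $\mesh_0$ is $p$-stable.
\item[(ii)] Let \textup{(BA1)} hold for $k=2,\dots,p+1$. The uniform bisection hierarchy is stable for all the degrees $1,\dots,p$ if and only if \textup{(BA2)} holds for these $k$. If \textup{(BA2)} fails for one such $k$, then $\kappa_{k-1}(\mesh_\ell)\lesssim h_\ell$ for large $\ell$.
\item[(iii)] Fix the connectivity and the refinement edges of $\mesh_0$. For almost every position of its vertices, \textup{(BA1)--(BA3)} hold for all $k\ge2$. This remains true if some vertices are kept fixed, provided that they include at most two of the four vertices of any two adjacent triangles.
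\end{enumerate}
\end{theorem}

Red refinement cuts each triangle into four by joining the midpoints of its sides. On a single triangle, it differs from two rounds of bisection by one edge flip.

\begin{theorem}[Red refinement]\label{th:red}
Let $(\mesh_\ell)$ be the uniform red refinements of any $\mesh_0$, and let $p\ge1$. Then $\kappa_p(\mesh_\ell)\lesssim h_\ell$ for large $\ell$. If some angle of $\mesh_0$ is not an integer multiple of $\pi/p$, then there is $u\in C_c^\infty(\Omega)$ such that, for large $\ell$, every solution of \eqref{eq:method} on $\mesh_\ell$ satisfies
\[
\|\bq-\bq_h\|_\Omega\gtrsim h_\ell^{\,p}.
\]
\end{theorem}

The angle condition always holds for $p\in\{1,2\}$.

\begin{theorem}[Three dimensions]\label{th:3d}
Let $\mesh_{\rm per}$ be a periodic triangulation of $\IR^3$ with $n$ tetrahedra per period. Assume that $2p+3>n$, or that $\mesh_{\rm per}$ is invariant under a point reflection and $4p+6>n$. If, on a fixed ball in $\Omega$, the meshes $\mesh_\ell$ are translates of $\mesh_{\rm per}$ scaled by factors comparable to $h_\ell\to0$, then $\kappa_p(\mesh_\ell)\lesssim h_\ell$ for large $\ell$.
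\end{theorem}

This applies for all $p\ge1$ to the Kuhn triangulation ($n=6$), which is used in the three-dimensional tests of \cite{DDKMR}. It applies for $p\ge11$ to the reflected Kuhn triangulation ($n=48$), which is generated by bisection \cite{Maubach}.

\subsection{Convergence and multigrid}

\begin{theorem}[Error estimate]\label{th:error}
On a $p$-stable family of triangulations, \eqref{eq:method} has a unique solution, and
\[
\|\bq-\bq_h\|_\Omega^2\lesssim\sum_{T\in\mesh}\Big(\min_{w\in\PP_{p+1}(T)}\|\nabla(u-w)\|_T^2+h_T^2\|f-\pi^{p-1}f\|_T^2\Big).
\]
In particular, the flux converges with order $p+1$ if $u\in H^{p+2}(\Omega)$.
\end{theorem}

\begin{corollary}[Conforming harmonic elements]\label{cor:harmonic}
Let $\Omega$ be simply connected, and let $Z$ be the space of continuous functions that are harmonic polynomials of degree at most $p+1$ on each triangle. On a $p$-stable family,
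\[
\min_{z\in Z}\|\nabla(v-z)\|_\Omega^2\lesssim\sum_{T\in\mesh}\min_{\br\in\bH_T}\|\nabla v-\br\|_T^2\qquad\forall v\in H^1(\Omega).
\]
\end{corollary}

\begin{theorem}[Multigrid]\label{th:mg}
Let $(\mesh_\ell)$ be the uniform bisection hierarchy, and let \textup{(BA1)} and \textup{(BA2)} hold for $k=2,\dots,p+1$. Then $a^0$ satisfies the assumptions \textup{(HM1)--(HM8)} of \cite{DDKMR} with zero stabilization, for every $\alpha\in(\frac12,1]$.
\end{theorem}

The results of \cite[Secs.~4 and 5]{DDKMR} therefore apply to the matrix of \eqref{eq:condensed}. Their remaining hypotheses are as follows: no interior face has both ends on $\partial\Omega$; the smoother is of Jacobi or Gauss--Seidel type; the injection is $L^2$-bounded and preserves traces of continuous piecewise linear functions; and $\|u\|_{1+\alpha}\lesssim\|f\|_{\alpha-1}$ for some $\alpha\in(\frac12,1]$. The variable V-cycle is then a uniform preconditioner. If $\alpha=1$, the standard V-cycle with sufficiently many smoothing steps is a uniform contraction.

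\section{Stability analysis}\label{sec:stability}

\subsection{Reduction to one Legendre degree}

Let $L_j$ be the Legendre polynomials on $[-\frac12,\frac12]$, normalized by $\int L_j(t)\,t^j\,\dd t=1$. Consider an oriented face $F$ with midpoint $z_F$ and edge vector $e_F\in\mathbb C$. For $\mu\in M$, we write
\[
\mu(z_F+te_F)=\sum_{j=0}^pc_j(F)L_j(t),\qquad\omega_k(F)=c_{k-1}(F)\,e_F^k\quad(1\le k\le p+1).
\]
Reversing $F$ changes the sign of $\omega_k(F)$. Thus $\omega_k$ belongs to the real vector space $X_k$ of all maps $\omega$ from oriented faces to $\mathbb C$ that are odd under reversal, vanish on boundary faces, and satisfy $\omega(F)\in\IR e_F^k$. Let $\dd\omega(T)$ be the sum of $\omega$ over the counterclockwise oriented faces of $T$. We compare $p$-stability with the inequalities
\begin{equation}\label{eq:Sk}
\sum_{F\in\faces}h_F^{-2k}|\omega(F)|^2\lesssim\sum_{T\in\mesh}h_T^{-2k}|\dd\omega(T)|^2\qquad\forall\omega\in X_k.\tag{S$_k$}
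\end{equation}

\begin{lemma}\label{lem:reduction}
A family is stable for all the degrees $1,\dots,p$ if and only if \eqref{eq:Sk} holds on it for $k=2,\dots,p+1$. Moreover, if $\mu|_F$ is a multiple of $L_p$ on each face of $T$, then
\begin{equation}\label{eq:top}
\|\Qz\mu\|_T\simeq h_T^{-p-1}|\dd\omega_{p+1}(T)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $z_T$ be the barycenter of $T$, and set
\[
\mathfrak m_k=\oint_{\partial T}\mu\,(z-z_T)^{k-1}\,\dd z\qquad(1\le k\le p+1).
\]
The gradients of the real and imaginary parts of $h_T^{-k}(z-z_T)^k$ form a basis of $\bH_T$. By shape regularity, its Gram matrix and the inverse of that matrix are uniformly bounded. By the Cauchy--Riemann equations, the normal derivative of each part is, up to sign, the tangential derivative of the other. Hence \eqref{eq:Q0} gives
\begin{equation}\label{eq:moments}
\|\Qz\mu\|_T^2\simeq\sum_{k=1}^{p+1}h_T^{-2k}|\mathfrak m_k|^2 .
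\end{equation}
The contribution of $L_j$ on $F$ to $\mathfrak m_k$ is
\begin{equation}\label{eq:triangular}
\int L_j(t)(z_F-z_T+te_F)^{k-1}e_F\,\dd t=\begin{cases}0&\text{if }j>k-1,\\e_F^k&\text{if }j=k-1,\\O(h_T^k)&\text{if }j<k-1.\end{cases}
\end{equation}
This proves \eqref{eq:top}. If $\mu$ is a multiple of $L_p$ on every face, it has zero face means, so $|\mu|_{1,\mesh}^2$ is equivalent to the left-hand side of (S$_{p+1}$). Thus $p$-stability implies (S$_{p+1}$). Applying this to each degree proves the ``only if'' part.

Conversely, let $\mu\in M$, and let $c$ be its mean on one face of $T$. Subtracting $c$ from $\mu$ on $\partial T$ does not change any $\mathfrak m_k$. We have $\mathfrak m_1=\sum_{F\in\faces_T}(c_0(F)-c)e_F$, where at most two terms are nonzero. Any two edge vectors of $T$ are uniformly linearly independent over $\IR$. Therefore
\begin{equation}\label{eq:means}
\max_{F\in\faces_T}|c_0(F)-c|\lesssim h_T^{-1}|\mathfrak m_1|\lesssim\|\Qz\mu\|_T .
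\end{equation}
For $k\ge2$, relations \eqref{eq:moments}--\eqref{eq:means} yield
\[
h_T^{-k}|\dd\omega_k(T)|\lesssim\|\Qz\mu\|_T+\sum_{F\in\faces_T}\sum_{j=1}^{k-2}|c_j(F)| .
\]
Set $E_j^2=\sum_{F\in\faces}c_j(F)^2$. Squaring, summing, and using \eqref{eq:Sk}, we get
\[
E_{k-1}\lesssim\|\Qz\mu\|_\Omega+E_1+\dots+E_{k-2}.
\]
By induction, $E_j\lesssim\|\Qz\mu\|_\Omega$ for $j=1,\dots,p$. Together with \eqref{eq:means}, this gives $|\mu|_{1,\mesh}\lesssim\|\Qz\mu\|_\Omega$. The same argument applies to the lower degrees.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

Condition (MA1) for $k=2$ bounds all angles from below by $\delta/2$. So the shape regularity and the number of triangles at a vertex are controlled by $\delta$. We fix $k$ and $\omega\in X_k$ and prove \eqref{eq:Sk}.

First, we cross a triangle. Let $F,F',F''$ be the counterclockwise faces of $T$, and let $\vartheta$ be the angle between $F'$ and $F''$. Then $\omega(F')+\omega(F'')=\dd\omega(T)-\omega(F)$. The two summands on the left lie on lines that enclose the angle $\pm k\vartheta$ modulo $\pi$. By (MA1),
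\begin{equation}\label{eq:transport}
|\omega(F')|+|\omega(F'')|\le2\delta^{-1}\big(|\omega(F)|+|\dd\omega(T)|\big).
\end{equation}

Second, we go around an interior vertex $v$. Write the value of $\omega$ on the outward oriented spoke $j$ as $x_je^{ik\varphi_j}$, with $x_j\in\IR$. Its value on the rim of $T_j$ is a real multiple of $e^{ik\psi_j}$. Hence
\begin{equation}\label{eq:recursion}
x_{j+1}\sin k(\psi_j-\varphi_{j+1})-x_j\sin k(\psi_j-\varphi_j)=\operatorname{Im}\big(e^{-ik\psi_j}\,\dd\omega(T_j)\big).
\end{equation}
Starting from any spoke $j$ and solving \eqref{eq:recursion} over one full turn gives
\begin{equation}\label{eq:anchor}
|1-g_k(v)|\,|x_j|\lesssim\sum_{T\ni v}|\dd\omega(T)| .
\end{equation}

Now take any $T\in\mesh$ and the chain from (MA2). Its last triangle has a face on which $\omega$ vanishes or is bounded by \eqref{eq:anchor}. Applying \eqref{eq:transport} along the chain, we find
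\[
\sum_{F\in\faces_T}|\omega(F)|\lesssim\sum_{T'\in\mathcal N(T)}|\dd\omega(T')| ,
\]
where $\mathcal N(T)$ consists of the chain and, in the second case, the triangles at $v$. The triangles in $\mathcal N(T)$ have comparable diameters. These sets have bounded cardinality and bounded overlap. Multiplying by $h_T^{-k}$, squaring, and summing proves \eqref{eq:Sk}. Lemma~\ref{lem:reduction} concludes the proof.\qed

\begin{remark}[Solvability]\label{rem:solvable}
On a fixed mesh, (MA2) holds with $N=\#\mesh$. So \eqref{eq:method} is uniquely solvable whenever no angle is a multiple of $\pi/k$ for $2\le k\le p+1$, even under red refinement. Some condition on the angles is needed. If four right angles meet at a vertex, let $\omega=1$ on its outward spokes and $\omega=0$ on all other faces. Then $\omega\in X_2$ and $\dd\omega=0$, so $\kappa_1(\mesh)=0$.
\end{remark}

\section{Verification of the assumptions for bisection}\label{sec:bisection}

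Throughout this section, $k\ge2$ is fixed and $\epsilon=(-1)^{k-1}$. Except in Section~\ref{sec:generic}, we assume (BA1).

\subsection{Preliminaries}

We have $\sin k(\pi-\vartheta)=\epsilon\sin k\vartheta$ and
\[
\sin(a+b)\sin(b+c)=\sin a\sin c+\sin b\sin(a+b+c).
\]
As the $\theta_i$ sum to $\pi$, it follows that
\begin{equation}\label{eq:identities}
\rho_{i+2}=\epsilon\rho_i,\qquad\rho_0\rho_1=\sigma_0\sigma_2+\epsilon\sigma_1\sigma_3,\qquad1-\lambda_k(K)=\frac{\epsilon\sigma_1\sigma_3}{\rho_0\rho_1} .
\end{equation}
Hence $\lambda_k\notin\{0,1\}$. A cyclic shift of $(\theta_0,\dots,\theta_3)$ by one place replaces $\lambda_k$ by $1-\lambda_k$. So does a reflection of the plane, which reverses the order of the $\theta_i$.

\begin{lemma}\label{lem:shapes}
Condition \textup{(MA1)} holds on all bisection refinements of $\mesh_0$, with a common $\delta>0$, and $\lambda_k$ takes finitely many values on their triangles. Let two triangles $K,K'$ of the bisection forest lie on opposite sides of a common refinement edge. If they descend from the same triangle $K_0\in\mesh_0$, then
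\[
\lambda_k(K)=\lambda_k(K')\in\{\lambda_k(K_0),\,1-\lambda_k(K_0)\}.
\]
Otherwise, $\lambda_k(K)+\lambda_k(K')$ is one of the sums in \textup{(BA3)}.
\end{lemma}

\begin{proof}
The median of $(C,A;D)$ through $D$ is parallel to $BC$, and that of $(B,C;D)$ is parallel to $AC$. So both children have the same four directions as their parent. By induction, the $\theta_i$ of any descendant of $K_0$ are a cyclic shift of those of $K_0$. The shift is determined by the direction of the refinement edge. All angles of descendants are thus of the form $\theta_i$ or $\theta_i+\theta_{i+1}$, which gives (MA1).

Descendants of $K_0$ with parallel refinement edges have the same shift, and hence the same $\lambda_k$. If the refinement edge lies in a face $F$ of $K_0$, the shift is zero when $F$ is the refinement edge of $K_0$, and odd otherwise. In both cases $\lambda_k(K)=\lambda_k(K_0,F)$.
\end{proof}

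\subsection{The holonomy of a newest vertex}\label{sec:stars}

Let $\mesh$ be a conforming refinement of $\mesh_0$. Let $T\in\mesh\setminus\mesh_0$ have the parent $K$ and the newest vertex $v\notin\partial\Omega$. Then $v$ is the midpoint of the refinement edge $E$ of $K$. By conformity, $v$ is also the midpoint of the refinement edge $E'$ of a bisected triangle $K'$ on the other side of $E$. Both $E$ and $E'$ are dyadic subintervals of one segment, namely a face of $\mesh_0$ or the cut made in the last common ancestor of $K$ and $K'$. Hence $E'=E$.

We call the four children of $K$ and $K'$ the \emph{quadrants} of $v$. Bisecting a quadrant splits its angle at $v$. Later bisections do not split it again, since $v$ is no longer a newest vertex. If a quadrant belongs to $\mesh$, we bisect it for the purpose of the computation only. This does not change $g_k(v)$, because the two halves have parallel rims and their factors in \eqref{eq:holonomy} telescope. There are now eight spokes. We number them $0,\dots,7$ so that spokes $0$ and $4$ lie on $E$, and $K$ contains the spokes $0,\dots,4$. \emph{Sector} $j$ is the triangle between spokes $j$ and $j+1$.

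Map $K$ and $K'$ affinely onto the two halves of a square whose diagonal, of length $2$, is the image of $E$. All their descendants become right isosceles triangles, with the right angle at the newest vertex. Spoke $j$ then has length $2^{n_j/2}$, where
\[
n_j\le0,\qquad n_j\equiv j\pmod2,\qquad|n_{j+1}-n_j|=1 .
\]
We call sector $j$ \emph{rising} if $n_{j+1}>n_j$, and \emph{falling} otherwise. The newest vertex of a rising sector lies on spoke $j$, and that of a falling sector lies on spoke $j+1$.

\begin{lemma}\label{lem:half}
Let $\lambda=\lambda_k(K)$. Suppose that $a$ of the sectors $1,3$ and $b$ of the sectors $0,2$ are rising. Then the sectors $0,\dots,3$ contribute the factor
\begin{equation}\label{eq:half}
\epsilon\,\lambda^{1-a}(1-\lambda)^{1-b}
\end{equation}
to $g_k(v)$. The same holds for the sectors $4,\dots,7$, with $K'$ in place of $K$.
\end{lemma}

\begin{proof}
The spokes $0,\dots,3$ are parallel to the lines $AB$, $AC$, $DC$, $BC$ of $K$. Thus $\varphi_{j+1}-\varphi_j=\theta_j$ for $j=0,\dots,3$. Within this proof, we continue these directions by $\varphi_{j+4}=\varphi_j+\pi$. In the square, the rim of a sector is perpendicular to the spoke that carries its newest vertex. So the rim of sector $j$ has the direction $\varphi_{j+2}$ if it is rising, and $\varphi_{j+3}$ if it is falling. Its factor in \eqref{eq:holonomy} is
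\[
\frac{\rho_j}{\sigma_{j+1}}\quad\text{(rising)},\qquad\frac{\epsilon\sigma_{j+3}}{\rho_{j+1}}\quad\text{(falling)}.
\]
By \eqref{eq:identities}, four falling sectors give $\sigma_0\sigma_1\sigma_2\sigma_3/(\rho_0\rho_1)^2=\epsilon\lambda(1-\lambda)$. Changing sector $j$ from falling to rising multiplies this by $\epsilon\rho_j\rho_{j+1}/(\sigma_{j+1}\sigma_{j+3})$. This equals $1/(1-\lambda)$ for even $j$ and $1/\lambda$ for odd $j$.
\end{proof}

A reflection of the plane replaces $g_k$ by $1/g_k$ and preserves (BA1)--(BA3). We may therefore assume that $T$ is the quadrant between spokes $0$ and $2$. Then $n_0=n_2=0$ and $n_1=n_3=n_7=-1$. This leaves the five cases of Table~\ref{tab:stars}, where the holonomy is computed from Lemma~\ref{lem:half}.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
Case&$(n_4,n_5,n_6)$&Rising sectors&$g_k(v)$&$g_k(v)=1$ if and only if\\
\midrule
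1&$(0,-1,0)$&$1,3,5,7$&$(1-\lambda)(1-\lambda')/(\lambda\lambda')$&$\lambda+\lambda'=1$\\
2&$(0,-1,-2)$&$1,3,6,7$&$(1-\lambda)/\lambda$&$2\lambda=1$\\
3&$(-2,-1,0)$&$1,4,5,7$&$(1-\lambda)/\lambda'$&$\lambda+\lambda'=1$\\
4&$(-2,-3,-2)$&$1,5,6,7$&$(1-\lambda)/\lambda'$&$\lambda+\lambda'=1$\\
5&$(-2,-1,-2)$&$1,4,6,7$&$(1-\lambda)/(1-\lambda')$&$\lambda=\lambda'$\\
\bottomrule
\end{tabular}
\smallskip
\caption{The stars of an interior newest vertex, with $\lambda=\lambda_k(K)$ and $\lambda'=\lambda_k(K')$.}
\label{tab:stars}
\end{table}

\subsection{Verification of (MA2) on adaptive meshes}

Assume (BA2) and (BA3). By Lemma~\ref{lem:shapes}, the holonomy differs from one in Cases 1--4. It takes finitely many values, so it stays a fixed distance away from one.

In Case 5, we move to a neighboring vertex. Since $n_4=n_6=-2$, only one quadrant of $v$ belongs to $\mesh$, and the sectors $3$ and $4$ are triangles of $\mesh$. Sector $3$ is falling and sector $4$ is rising. So the newest vertex of both is the outer end $v'$ of spoke $4$. This vertex lies in the relative interior of $E$, hence in $\Omega$. At least two of its quadrants belong to $\mesh$. Therefore $v'$ is in one of Cases 1--4, and a chain of three triangles leads from $T$ to a triangle at $v'$.

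Two situations remain. If the newest vertex of $T$ lies on $\partial\Omega$, a chain of bounded length around it reaches a boundary face. If $T\in\mesh_0$, a chain of at most $\#\mesh_0$ triangles reaches a boundary face or a triangle of $\mesh\setminus\mesh_0$. Thus (MA2) holds with $\delta$ and $N$ independent of $\mesh$. Theorem~\ref{th:general} now gives Theorem~\ref{th:bisection}(i).

\subsection{Verification of (MA2) on uniform meshes}

Assume only (BA1) and (BA2). The levels $\ell\le1$ are covered by Remark~\ref{rem:solvable}. For $\ell\ge2$, every triangle of $\mesh_\ell$ is one of the $16$ descendants of some $(A,B;C)\in\mesh_{\ell-2}$. The segment from $D$ to the midpoint of $AC$ is the common refinement edge of two of its descendants of the third generation. The midpoint $v$ of this segment is therefore in Case 1 on $\mesh_\ell$, with $\lambda=\lambda'\ne\frac12$. So $g_k(v)\ne1$, and (MA2) holds with $N=16$. This proves the ``if'' part of Theorem~\ref{th:bisection}(ii). The rest of (ii) is proved in Section~\ref{sec:necessity}.

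\subsection{Almost every initial mesh is admissible}\label{sec:generic}

The functions $\sigma_i$ and $\rho_i$ are real analytic on the connected set of positively oriented triangles, and none vanishes identically. So (BA1) fails only on a null set.

We claim that $\sigma_0\sigma_2-c\rho_0\rho_1$ does not vanish identically for any $c\in\IR$. Otherwise, reflection would give $c=1-c$, and \eqref{eq:identities} would imply $\sigma_0\sigma_2\equiv\epsilon\sigma_1\sigma_3$. Take a triangle with $\theta_0=\pi/k$ and $\theta_3$ small. Then $\theta_1$ is slightly less than $\pi-\pi/k$. Hence $\sigma_0=0$ and $\sigma_1\sigma_3\ne0$, a contradiction.

Every level set of $\lambda_k$ is thus a null set, which settles (BA2). For (BA3), we fix $K$, move the vertex of $K'$ opposite to $F$, and apply Fubini's theorem. There are countably many conditions in total. Each involves at most two adjacent triangles and is invariant under orientation-preserving similarities. Such a similarity can place two of the four vertices at any two distinct points. So the exceptional set remains a null set when at most two of them are fixed. This proves Theorem~\ref{th:bisection}(iii).

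\section{Hourglass modes on periodic meshes}\label{sec:modes}

Let $\mesh_{\rm per}$ be a periodic triangulation of $\IR^d$. A \emph{periodic mode} of degree $p$ is a nonzero periodic function $\eta$ on its faces such that $\Qz\eta=0$ and each $\eta|_F\in\PP_p(F)$ is orthogonal to $\PP_{p-1}(F)$. By \eqref{eq:top}, the periodic modes in two dimensions correspond to the nonzero periodic $\omega\in X_{p+1}$ with $\dd\omega=0$.

\begin{lemma}\label{lem:cutoff}
Suppose that $\mesh_{\rm per}$ has a periodic mode of degree $p\ge1$. If, on a fixed ball $\mathcal B\subset\Omega$, the meshes $\mesh_\ell$ are translates of $\mesh_{\rm per}$ scaled by factors comparable to $h_\ell\to0$, then $\kappa_p(\mesh_\ell)\lesssim h_\ell$ for large $\ell$.
\end{lemma}

\begin{proof}
Let $\eta_\ell$ be the mode transferred to $\mesh_\ell$ with unchanged amplitude. Choose a nonnegative $\chi\in C_c^\infty(\mathcal B)$ that is not identically zero. With $z_F$ and $z_T$ denoting barycenters, define $\mu\in M$ by $\mu|_F=\chi(z_F)\eta_\ell|_F$. Then
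\begin{equation}\label{eq:slow}
\|\mu-\chi(z_T)\eta_\ell\|_{L^\infty(\partial T)}\lesssim h_\ell .
\end{equation}
Since $\Qz\eta_\ell=0$, estimate \eqref{eq:local} gives $\|\Qz\mu\|_T^2\lesssim h_\ell^d$. Summing over $O(h_\ell^{-d})$ cells, we get $\|\Qz\mu\|_\Omega\lesssim1$. On the other hand, $\mu$ has zero face means, so
\[
|\mu|_{1,\mesh_\ell}^2=\sum_{T\in\mesh_\ell}h_T^{-1}\|\mu\|_{\partial T}^2\gtrsim h_\ell^{-2}.\qedhere
\]
\end{proof}

\subsection{Necessity of (BA2)}\label{sec:necessity}

Let $K_0\in\mesh_0$ satisfy (BA1) and $\lambda_k(K_0)=\frac12$. Inside $K_0$, the uniform mesh $\mesh_\ell$ is a scaled copy of a fixed tiling by translates of a parallelogram, each cut by both diagonals. Consider one parallelogram, with center $v$ and corners $P_0,\dots,P_3$. Its center is in Case 1. By \eqref{eq:half}, half a turn around $v$ contributes the factor $\epsilon(1-\lambda)/\lambda=\epsilon$. So the recursion \eqref{eq:recursion} with zero right-hand side has a nonzero solution on the four spokes with $x_{j+2}=\epsilon x_j$.

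Set $\omega(vP_j)=x_je^{ik\varphi_j}$. Then $\omega(vP_{j+2})=\epsilon(-1)^k\omega(vP_j)=-\omega(vP_j)$. On the rims, set $\omega(P_jP_{j+1})=\omega(vP_{j+1})-\omega(vP_j)$. By the recursion, this is a real multiple of $(P_{j+1}-P_j)^k$. We have $\dd\omega=0$, as well as $\omega(P_3P_2)=\omega(P_0P_1)$ and $\omega(P_0P_3)=\omega(P_1P_2)$. Thus $\omega$ extends periodically and defines a mode of degree $k-1$. Lemma~\ref{lem:cutoff} completes the proof of Theorem~\ref{th:bisection}(ii).

\subsection{Proof of Theorem~\ref{th:red}}

Let $K_0\in\mesh_0$ have the counterclockwise edge vectors $e_1,e_2,e_3$ and the corresponding midpoints $z_1,z_2,z_3$. Inside $K_0$, the mesh $\mesh_\ell$ consists of translates of $\pm2^{-\ell}K_0$. Any three complex numbers are linearly dependent over $\IR$. So there is a nonzero $(c_1,c_2,c_3)\in\IR^3$ such that the numbers $w_j=c_je_j^{p+1}$ sum to zero. Put $\eta_\ell=c_jL_p$ on each face with edge vector $2^{-\ell}e_j$. Then $\dd\omega_{p+1}=0$ on both kinds of triangles, and Lemma~\ref{lem:cutoff} gives the first claim.

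Now choose $K_0$ with an angle that is not a multiple of $\pi/p$. By parity, $L_p$ is orthogonal to $t^{p+1}$. Hence, for every $T\in\mesh_\ell$ in $K_0$,
\begin{equation}\label{eq:defect}
\oint_{\partial T}\eta_\ell\,z^{p+1}\,\dd z=(p+1)\sum_{F\in\faces_T}z_F\,\omega_{p+1}(F)=(p+1)\,2^{-\ell(p+2)}\sum_{j=1}^3z_jw_j .
\end{equation}
Indeed, translating $T$ does not change the middle sum because $\sum_jw_j=0$, and a point reflection changes the signs of both factors.

The last sum is not zero. Otherwise, $(w_1,w_2,w_3)$ would be a nonzero complex multiple of $(z_2-z_3,z_3-z_1,z_1-z_2)$, and hence of $(e_1,e_2,e_3)$. The three numbers $e_j^p$ would then be real multiples of each other, and all angles of $K_0$ would be multiples of $\pi/p$.

Take a ball $\mathcal B$ compactly contained in $K_0$. Let $u\in C_c^\infty(\Omega)$ equal $\operatorname{Re}z^{p+2}$ or $\operatorname{Im}z^{p+2}$ on $\mathcal B$. By \eqref{eq:defect} and the Cauchy--Riemann equations, one of these choices gives
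\[
(\eta_\ell,\bq\cdot\bnu)_{\partial T}=\gamma\,2^{-\ell(p+2)}\qquad\text{for all }T\subset\mathcal B,
\]
with $\gamma\ne0$ independent of $T$ and $\ell$. Since $f=0$ on $\mathcal B$, relation \eqref{eq:conservation} shows that $\bq_h|_T\in\bH_T$ for these $T$. Thus $(\eta_\ell,\bq_h\cdot\bnu)_{\partial T}=0$.

Let $\chi$ and $\mu$ be as in the proof of Lemma~\ref{lem:cutoff}, and let $\ell$ be large. The field $\bq-\bq_h$ has continuous normal components, so $\sum_T(\mu,(\bq-\bq_h)\cdot\bnu)_{\partial T}=0$. Only triangles in $\mathcal B$ contribute, and on them $\bq-\bq_h$ is a polynomial of degree at most $p+1$. By \eqref{eq:slow} and the discrete trace inequality,
\begin{align*}
h_\ell^{\,p}\lesssim|\gamma|\,2^{-\ell(p+2)}\sum_{T\subset\mathcal B}\chi(z_T)
&=\Big|\sum_{T\subset\mathcal B}\big(\mu-\chi(z_T)\eta_\ell,(\bq-\bq_h)\cdot\bnu\big)_{\partial T}\Big|\\
&\lesssim h_\ell\sum_{T\subset\mathcal B}\|\bq-\bq_h\|_T\lesssim\|\bq-\bq_h\|_\Omega .
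\end{align*}
This is the second claim.\qed

\subsection{Proof of Theorem~\ref{th:3d}}

There are $2n$ faces per period. So the periodic functions $\eta$ with $\eta|_F\in\PP_p(F)$ orthogonal to $\PP_{p-1}(F)$ form a space of dimension $2n(p+1)$. For such $\eta$, the functional $\Lambda_T\colon w\mapsto(\eta,\nabla w\cdot\bnu)_{\partial T}$ vanishes on $\PP_p$. Hence $\Qz\eta=0$ on $T$ if and only if $\Lambda_T$ vanishes on the homogeneous harmonic polynomials of degree $p+1$. These form a space of dimension $2p+3$.

On this space, the contribution of a face to $\Lambda_T$ is invariant under lattice translations, since a translation changes $w$ by an element of $\PP_p$. Each class of faces occurs twice per period, with opposite normals. So the $\Lambda_T$ sum to zero over a period. The solution space of $\Qz\eta=0$ therefore has dimension at least
\[
2n(p+1)-(n-1)(2p+3)=2p+3-n .
\]

Suppose now that $\mesh_{\rm per}$ is invariant under $x\mapsto-x$. No triangle or tetrahedron is a translate of its own reflection, so the classes of faces and of cells are paired. We impose $\eta(-x)=(-1)^{p+1}\eta(x)$, which leaves $n(p+1)$ unknowns. A change of variables gives $\Lambda_{-T}=\Lambda_T$ on the homogeneous polynomials of degree $p+1$. There are thus $n/2$ functionals, and they still sum to zero. The dimension is at least
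\[
n(p+1)-(n/2-1)(2p+3)=2p+3-n/2 .
\]
Under either hypothesis a periodic mode exists, and Lemma~\ref{lem:cutoff} applies.\qed

\section{Convergence analysis}\label{sec:convergence}

\subsection{A conforming lifting}

We use a moment-preserving lifting of the kind constructed by Ern and Zanotti \cite{EZ}. Let $\mu\in M$, and let $c_T$ be its mean on $\partial T$. Take the continuous piecewise linear function that vanishes on $\partial\Omega$ and whose value at each interior vertex is the average of the adjacent $c_T$. Add face bubbles times polynomials of degree $p$, and then cell bubbles times polynomials of degree $p-1$. They can be chosen so that the result $J\mu\in H^1_0(\Omega)$ satisfies
\[
J\mu-\mu\perp\PP_p(F)\quad\forall F\in\faces,\qquad J\mu-U^0\mu\perp\PP_{p-1}(T)\quad\forall T\in\mesh .
\]
For adjacent triangles, $|c_T-c_{T'}|\lesssim|\mu|_{1,T}+|\mu|_{1,T'}$. If $T$ has a boundary face, $|c_T|\lesssim|\mu|_{1,T}$. Scaling and \eqref{eq:local} thus give
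\begin{equation}\label{eq:J}
\|\nabla J\mu\|_\Omega^2+\sum_{T\in\mesh}h_T^{-2}\|J\mu-U^0\mu\|_T^2\lesssim|\mu|_{1,\mesh}^2 .
\end{equation}
Let $\Pi^\partial$ be the facewise $L^2$-projection onto $M$. Integration by parts in \eqref{eq:flux} and \eqref{eq:Q0} shows that
\begin{equation}\label{eq:commute}
\Qz\mu=-\Pi_{\bW}\nabla J\mu,\qquad\Qz\Pi^\partial u=\Pi_{\bH}\bq .
\end{equation}

\subsection{Proof of Theorem~\ref{th:error}}

Unique solvability follows from $\kappa_p>0$ and \eqref{eq:cell}. By \eqref{eq:commute}, we have $a^0(\Pi^\partial u,\mu)=(\bq,\Qz\mu)_\Omega=-(\Pi_{\bW}\bq,\nabla J\mu)_\Omega$. Also, $(f,J\mu)_\Omega=-(\bq,\nabla J\mu)_\Omega$. Subtracting from \eqref{eq:condensed}, we obtain
\begin{equation}\label{eq:erroreq}
a^0(m-\Pi^\partial u,\mu)=(f,U^0\mu-J\mu)_\Omega-(\bq-\Pi_{\bW}\bq,\nabla J\mu)_\Omega .
\end{equation}
In the first term, $f$ may be replaced by $f-\pi^{p-1}f$. Let $R^2$ be the right-hand side of the asserted estimate. We take $\mu=m-\Pi^\partial u$ and use \eqref{eq:J} and $p$-stability to get
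\[
\|\Pi_{\bH}(\bq_h-\bq)\|_\Omega=\|\Qz(m-\Pi^\partial u)\|_\Omega\lesssim R .
\]

It remains to bound $\br=(1-\Pi_{\bH})(\Pi_{\bW}\bq-\bq_h)$. On each $T$, we have $\br=\bq_T(v,0)$ for some $v\in\PP_{p-1}(T)$. So $\|\br\|_T^2=(v,\Div\br)_T$, and \eqref{eq:cell} gives $\|\br\|_T\lesssim h_T\|\Div\br\|_T$. By \eqref{eq:conservation}, $\Div\br=\Div(\Pi_{\bW}\bq-\bq)+f-\pi^{p-1}f$. Testing this with $\Div\br$ times the cell bubble and integrating by parts yields
\[
h_T\|\Div\br\|_T\lesssim\|\bq-\Pi_{\bW}\bq\|_T+h_T\|f-\pi^{p-1}f\|_T .
\]
Hence $\|\br\|_\Omega\lesssim R$. Since also $\|\bq-\Pi_{\bW}\bq\|_\Omega\le R$, the proof is complete.\qed

\subsection{Proof of Corollary~\ref{cor:harmonic}}

Let $\br$ be $\nabla v$ rotated by a right angle, so that $\br$ is orthogonal to $\nabla H^1_0(\Omega)$. Let $\mu\in M$ be such that $\Qz\mu$ is the $L^2$-projection of $\br$ onto $\Qz M$. The field $\br_h=\Pi_{\bH}\br-\Qz\mu$ lies in $\bH_T$ on each triangle and is orthogonal to $\Qz M$. By \eqref{eq:Q0}, its normal component is continuous. The spaces $\bH_T$ are invariant under rotation of vectors by a right angle, and $\Omega$ is simply connected. So $\br_h$ is the rotated gradient of some $z\in Z$. By \eqref{eq:commute}, \eqref{eq:J}, and $p$-stability,
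\begin{align*}
\|\Qz\mu\|_\Omega^2=-(\Pi_{\bH}\br,\nabla J\mu)_\Omega&=(\br-\Pi_{\bH}\br,\nabla J\mu)_\Omega\\
&\lesssim\|\br-\Pi_{\bH}\br\|_\Omega\|\Qz\mu\|_\Omega .
\end{align*}
Thus $\|\nabla(v-z)\|_\Omega=\|\br-\br_h\|_\Omega\lesssim\|\br-\Pi_{\bH}\br\|_\Omega$, which is the claim.\qed

\subsection{Proof of Theorem~\ref{th:mg}}

The hierarchy is quasi-uniform, and it is $p$-stable by Theorem~\ref{th:bisection}(ii). The framework requires a cell reconstruction that reproduces linear functions. We take $\UU\mu=U^0\mu$ for $p\ge2$, and
\[
\UU\mu|_T=U^0\mu-(\pi^0\Qz\mu)\cdot(x-z_T)\qquad\text{for }p=1 .
\]
This choice does not affect the matrix. In both cases $\pi^{p-1}\UU\mu=U^0\mu$, and \eqref{eq:local} and \eqref{eq:J} hold with $\UU$ in place of $U^0$. The skeletal norm of \cite{DDKMR} satisfies $\|\mu\|_\ell^2\simeq h_\ell\sum_T\|\mu\|_{\partial T}^2$. We go through the assumptions in order.

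\smallskip\noindent(HM1) By \eqref{eq:local}, the discrete trace inequality, and $p$-stability,
\[
\|\UU\mu-\mu\|_\ell\lesssim h_\ell|\mu|_{1,\mesh_\ell}\lesssim h_\ell\|\Qz\mu\|_\Omega .
\]
This is also the original assumption (LS1) of \cite{LRK}.

\smallskip\noindent(HM2) The bounds $\|\Qz\mu\|_\Omega\lesssim h_\ell^{-1}\|\mu\|_\ell$ and $\|\UU\mu\|_\Omega\lesssim\|\mu\|_\ell$ follow from \eqref{eq:local} with $c=0$.

\smallskip\noindent(HM3) From \eqref{eq:flux}, we have $(\Qz\mu+\nabla\UU\mu,\br)_T=(\UU\mu-\mu,\br\cdot\bnu)_{\partial T}$ for all $\br\in\bW_T$. Taking $\br=\Qz\mu+\nabla\UU\mu$ gives $\|\Qz\mu+\nabla\UU\mu\|_\Omega\lesssim h_\ell^{-1}\|\UU\mu-\mu\|_\ell$, with the broken gradient.

\smallskip\noindent(HM4) Let $\mu$ be the trace of a continuous piecewise linear $w\in H^1_0(\Omega)$. Then $\bq_T(\pi^{p-1}w,\mu)=-\nabla w\in\bH_T$. Hence $\Qz\mu=-\nabla w$, $U^0\mu=\pi^{p-1}w$, and $\UU\mu=w$.

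\smallskip\noindent(HM5) Let $m$ solve \eqref{eq:condensed} with the load $(f,\UU\mu)_\Omega$. Then \eqref{eq:erroreq} holds with $\UU$ in place of $U^0$. Since $1-\alpha<\frac12$, the inverse inequality for discontinuous piecewise polynomials \cite{BPX} and \eqref{eq:J} give
\[
\|\UU\mu-J\mu\|_{1-\alpha}\lesssim h_\ell^{\alpha-1}\|\UU\mu-J\mu\|_\Omega\lesssim h_\ell^\alpha\|\Qz\mu\|_\Omega .
\]
Moreover, $\|f\|_{\alpha-1}\lesssim\|u\|_{1+\alpha}$ and $\|\bq-\Pi_{\bW}\bq\|_\Omega\lesssim h_\ell^\alpha\|u\|_{1+\alpha}$. Therefore $\|\Qz(m-\Pi^\partial u)\|_\Omega\lesssim h_\ell^\alpha\|u\|_{1+\alpha}$.

\smallskip\noindent(HM6) Since $\mu=\Pi^\partial J\mu$, the discrete trace and Poincar\'e inequalities give
\[
\|\mu\|_\ell\lesssim\|J\mu\|_\Omega\lesssim\|\nabla J\mu\|_\Omega\lesssim\|\Qz\mu\|_\Omega\lesssim h_\ell^{-1}\|\mu\|_\ell .
\]

\noindent(HM7) and (HM8) are conditions on the stabilization, and hold trivially when it is zero.\qed

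\section{An example and conclusions}\label{sec:example}

\subsection{The case $p=1$ on a square}

Place a triangle at $A=(-1,0)$, $B=(1,0)$, $C=(s,t)$ with $t>0$. For $k=2$, condition (BA1) says that no two of its four lines are perpendicular. Expressing each sine in \eqref{eq:lambda} through a cross product and a dot product gives
\[
2\lambda_2-1=\frac{(s+1)(s^2-s+t^2)}{s(s^2+t^2-1)}-1=\frac{t^2}{s(s^2+t^2-1)} .
\]
This is never zero. So for $p=1$, (BA2) follows from (BA1).

Split $\Omega=(-1,1)^2$ into four triangles by joining the corners to the point $(\frac12,\frac14)$, and take the sides of the square as refinement edges. The bottom, right, top, and left triangles have
\[
(s,t)=(\tfrac12,\tfrac54),\quad(\tfrac14,\tfrac12),\quad(-\tfrac12,\tfrac34),\quad(-\tfrac14,\tfrac32).
\]
They satisfy (BA1), and their values of $2\lambda_2-1$ are $\frac{50}{13}$, $-\frac{16}{11}$, $6$, and $-\frac{48}{7}$. No two of these sum to zero, so (BA3) holds.

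For $p=1$ and smooth solutions, the method is therefore second-order accurate on every conforming bisection refinement of this mesh. On its red refinements, the method is uniquely solvable by Remark~\ref{rem:solvable}, but at most first-order accurate for some smooth solution. With the interior point moved to the center, it is singular.

\subsection{Conclusions}

On triangles, the HHO consistency term can be uniformly coercive although every element matrix is rank deficient. For each $p\ge1$, this happens on all conforming bisection refinements of almost every initial mesh, and never on a uniform red hierarchy. We have not determined how the constants depend on $p$, or whether (BA3) is necessary. It also remains open whether some family of tetrahedral meshes is $p$-stable for all $p$. By Theorem~\ref{th:3d}, such a family cannot be periodic.

\end{document}
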